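\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\tl}{\tilde\lambda}
\newcommand{\eps}{\varepsilon}

\title{Dividends and capital injections under Hawkes claims:\\ a short proof of the viscosity characterisation}
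\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we revisit the problem of optimal dividends and proportionally priced capital injections when claims arrive according to a Hawkes process with exponential kernel. We give a short proof of the theorem of Aubert, Chevalier and Ly Vath: the value function is a viscosity solution of the HJB variational inequality, and it is the smallest supersolution among locally Lipschitz functions at bounded distance from the positive part of the surplus. The proof does not use the dynamic programming principle. Strategies with finitely many interventions produce a supersolution below the value function, a verification lemma places every supersolution above it, and the subsolution property follows from minimality. We also prove uniqueness of the solution in the same class. Neither subcriticality of the arrivals nor any moment of the claim sizes is required.
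\end{abstract}

\section{Introduction}

How much of its reserve an insurer should hand to its shareholders is a question that goes back to de~Finetti~\cite{DF}. For compound Poisson claims, Azcue and Muler~\cite{AM} described the value function through viscosity solutions of a Hamilton--Jacobi--Bellman (HJB) equation, and Kulenko and Schmidli~\cite{KS} treated compulsory capital injections. When claims cluster, their intensity becomes a second state variable. Albrecher, Azcue and Muler~\cite{AAM} analysed the resulting dividend problem for a shot-noise intensity.

Aubert, Chevalier and Ly Vath~\cite{ACL} consider Hawkes arrivals and let the shareholders choose between recapitalisation and bankruptcy. Their main theoretical result consists of the two theorems of \cite[Section~3.6]{ACL}. The value function $v$ is a viscosity solution of the HJB variational inequality, and it is the smallest supersolution that is locally Lipschitz, non-increasing in the intensity and subject to a linear growth bound. Their argument starts from the dynamic programming principle, whose proof is omitted. It continues with a comparison of Hawkes processes, a study of the timing of injections, and a three-case proof of the subsolution property that follows nearly optimal singular controls. Minimality is referred to the proof of \cite[Proposition~4.2]{AAM}. Uniqueness is announced as well, without a separate argument. More recently, Li, Wang and Xi~\cite{LWX} and Li and Wang~\cite{LW} have proved dynamic programming principles for Hawkes jump-diffusions. These concern a finite horizon, bounded rewards and compact control sets, and do not cover the present problem.

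The present work proves the characterisation, together with the regularity of $v$ that it asserts, in three steps.
\begin{itemize}
\item[i)] We iterate one explicit operator: make a lump payment, then wait for a chosen deadline or for the next claim. The iterates are rewards of admissible strategies, and they increase to a supersolution $w\le v$.
\item[ii)] Smoothing and the chain rule show that every supersolution dominates $v$. Hence $v=w$, and $v$ is the smallest supersolution.
\item[iii)] If the subsolution inequality failed at a point, $v$ could be lowered near that point and remain a supersolution, which contradicts~ii).
\end{itemize}
Throughout, sub- and supersolutions are locally Lipschitz and at bounded distance from the positive part of the surplus. General singular controls enter only in step~ii), and they are never conditioned or concatenated. Step~iii) involves no probability. The form of $v$ at negative surplus is built into step~i), and monotonicity in the intensity comes from a remark about a single claim: an additional claim is no better than an earlier deadline. The smoothing of step~ii) also gives uniqueness, without doubling the variables.

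The tools have a history. Operators that stop at the first jump or at a deadline are due to Gugerli~\cite{Gu} and Costa and Davis~\cite{CD}, and a version on a grid is iterated in \cite[Section~6]{AAM} for numerical purposes. Verification by smoothing, and its use to identify a limit of rewards with the value function, follow \cite{AM} and \cite[Proposition~4.2 and Corollary~4.3]{AAM}. Step~iii) is the local modification in Ishii's version of Perron's method~\cite{Is}. Bayraktar and S\^irbu~\cite{BS} used a stochastic Perron method to bypass dynamic programming; see \cite{BZ} for singular control and \cite{BCS} for impulse control. Perturbation by a strict supersolution is a device of Ishii and Lions~\cite{IL}. Our contribution is to combine these ideas so that the characterisation needs no dynamic programming principle, no vanishing mesh and no comparison theorem.

Section~\ref{SEC:model} sets out the model. Section~\ref{SEC:analysis} constructs $w$, makes precise how the equation of \cite{ACL} is read, and ends with the characterisation (Theorem~\ref{THM:main}) and uniqueness (Theorem~\ref{THM:unique}).

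\section{Modelling the surplus under clustered claims}
\label{SEC:model}

\subsection{Uncontrolled surplus and claim intensity}

Fix $a,b,c,\eta,\rho>0$, $\delta>1$ and a probability law $F$ on $(0,\infty)$. Given $(x,y)\in\R\times[b,\infty)$, the reserve and the claim intensity are
\[
R_t=x+ct-\sum_{k=1}^{N_t}Y_k,\qquad d\lambda_t=a(b-\lambda_t)\,dt+\eta\,dN_t,\quad \lambda_0=y .
\]
We work in any complete right-continuous filtration $(\Fc_t)$ in which the random measure $\mu$ of claim times and sizes has compensator $\lambda_{t-}\,dt\,F(dz)$. The usual example is the filtration generated by a Hawkes process $N$ marked with independent claims of law $F$. We use two standard properties of this model (see \cite{Br} for the general theory). First, $N$ does not explode. Second, given $\Fc_\theta$ for a bounded stopping time $\theta$, the waiting time to the next claim has hazard rate $s\mapsto b+(\lambda_\theta-b)e^{-as}$, and the size of that claim is independent of the waiting time and has law $F$.

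\subsection{Controlled surplus and objective}

The shareholders choose cumulative dividends $Z$ and cumulative injections $K$. The surplus becomes $X=R-Z+K$, with $X_{0-}=R_{0-}=x$. We write $\Delta R_t=R_t-R_{t-}$, $\Delta Z_t=Z_t-Z_{t-}$ and $\Delta K_t=K_{t+}-K_t$.

\begin{Definition}[Admissible strategies]
The set $\Ac(x,y)$ consists of the pairs $\alpha=(Z,K)$ of adapted non-decreasing processes such that $Z$ is right-continuous, $K$ is left-continuous, $Z_{0-}=K_0=0$, and $\Delta Z_t\le (X_{t-}+\Delta R_t)^+$ for all $t\ge0$.
\end{Definition}

The positive part, implicit in \cite{ACL}, means that no lump dividend is paid out of a deficit. Ruin occurs at $T=\inf\{t\ge0: X_{t+}<0\}$, and we set
\[
G_t=\int_{[0,t]}e^{-\rho s}(dZ_s-\delta\,dK_s),\qquad J_\alpha(x,y)=\E[G_T],\qquad v(x,y)=\sup_{\alpha\in\Ac(x,y)}J_\alpha(x,y).
\]
By convention, $J_\alpha=-\infty$ if the expected discounted injections up to $T$ are infinite.

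\section{Theoretical analysis}
\label{SEC:analysis}

\subsection{Pre-claim dynamics}

Until the first claim time $\tau$, the intensity equals $\tl_t=b+(y-b)e^{-at}$. Put
\[
q_t=\exp\Big(-\int_0^t(\rho+\tl_s)\,ds\Big),\qquad Qu(x,y)=\int_0^\infty u(x-z,y+\eta)\,F(dz).
\]
Waiting until the deadline $h$ or the first claim, and then receiving $u$, is worth
\begin{equation}\label{EQ:P}
\begin{split}
P_hu(x,y)&:=\E\big[e^{-\rho(h\wedge\tau)}u(R_{h\wedge\tau},\lambda_{h\wedge\tau})\big]\\
&\phantom{:}=q_h\,u(x+ch,\tl_h)+\int_0^h q_s\tl_s\,Qu(x+cs,\tl_s)\,ds .
\end{split}
\end{equation}

\subsection{Strategies with finitely many interventions}

In one round of decisions, a solvent firm pays dividends down to a level $p$ and chooses a deadline $h$. An insolvent firm is first either brought back to zero or abandoned. Accordingly, we define
\begin{equation}\label{EQ:S}
\Sc u(x,y)=
\begin{cases}
\displaystyle\max_{0\le p\le x,\ 0\le h\le1}\big\{x-p+P_hu(p,y)\big\}, & x\ge0,\\[8pt]
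\big(\Sc u(0,y)+\delta x\big)^+, & x<0.
\end{cases}
\end{equation}
Let $\Cc$ be the set of continuous functions $u$ on $\R\times[b,\infty)$ that are non-increasing in $y$ and satisfy
\begin{equation}\label{EQ:C}
0\le u(x,y)\le x^++\frac c\rho,\qquad 0\le u(x',y)-u(x,y)\le\delta(x'-x)\quad\text{for }x\le x'.
\end{equation}

\begin{Proposition}[One round]\label{PROP:round}
The operator $\Sc$ preserves order and maps $\Cc$ into $\Cc$. For $u\in\Cc$, the function $\Sc u(x,y)-x$ is non-decreasing in $x\ge0$.
\end{Proposition}

\begin{proof}
Preservation of order and the last assertion can be read from \eqref{EQ:S}. Let $u\in\Cc$. It suffices to check the conditions defining $\Cc$ on $x\ge0$, since the second line of \eqref{EQ:S} extends them to all $x$.

\smallskip\noindent i) \textbf{Continuity and bounds.} By \eqref{EQ:P} and dominated convergence, $P_hu(p,y)$ is continuous in $(h,p,y)$. Writing $p=rx$ turns \eqref{EQ:S} into a maximum over $(r,h)\in[0,1]^2$, which is therefore attained and continuous. The bounds follow from $e^{-\rho t}(p+ct+c/\rho)\le p+c/\rho$.

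\smallskip\noindent ii) \textbf{Increments in $x$.} The function $P_hu$ inherits the increment bounds in \eqref{EQ:C}. If $0\le x\le x'$ and $(p,h)$ is optimal at $x'$, then using $(p\wedge x,h)$ at $x$ gives $\Sc u(x',y)-\Sc u(x,y)\le\delta(x'-x)$.

\smallskip\noindent iii) \textbf{Monotonicity in $y$.} Let $y<y'$, and let $(\tau,Y)$ be the first claim from intensity $y$. Take an independent time $\sigma\in(0,\infty]$ with hazard rate $(y'-y)e^{-as}$. Then $(\tau\wedge\sigma,Y)$ has the law of the first claim from intensity $y'$. Compare the firm started at $(p,y')$ with deadline $h$ and the firm started at $(p,y)$ with deadline $h\wedge\sigma$. Both stop at $h\wedge\sigma\wedge\tau$. The first suffers the claim $Y$ whenever the second does, so it ends with no more cash and no less intensity. Hence
\[
P_hu(p,y')\le\E\big[P_{h\wedge\sigma}u(p,y)\big]\le\max_{0\le h'\le1}P_{h'}u(p,y),
\]
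and $\Sc u(x,y')\le\Sc u(x,y)$.
\end{proof}

We now set $w_0=0$ and $w_{n+1}=\Sc w_n$. Since $w_1=x^+\ge w_0$, the sequence is non-decreasing. We denote its limit by $w$.

\begin{Proposition}[Attainability]\label{PROP:attain}
Each $w_n(x,y)$ is the reward of a strategy in $\Ac(x,y)$. In particular, $w\le v$.
\end{Proposition}

\begin{proof}
We play rounds $k=0,\dots,n-1$ and do nothing afterwards. Round $k$ starts at time $\theta_k$ with surplus $\xi_k$, where $\theta_0=0$ and $\xi_0=x$. If $\xi_k<0$ and $w_{n-k}(\xi_k,\lambda_{\theta_k})=0$, we abandon the firm. Otherwise, let $(p_k,h_k)$ be the lexicographically smallest maximiser defining $\Sc w_{n-k-1}(\xi_k^+,\lambda_{\theta_k})$. It is a Borel function of the state, by continuity and compactness. We inject $\xi_k^-$, pay $\xi_k^+-p_k$, and let $\theta_{k+1}$ be the earlier of $\theta_k+h_k$ and the next claim time. Thus $\xi_{k+1}=p_k+R_{\theta_{k+1}}-R_{\theta_k}$.

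Dividends are only taken from an existing positive surplus, also when several rounds fall at the same instant, so the strategy is admissible. Ruin cannot occur between consecutive rounds. Put
\[
V_k=e^{-\rho\theta_k}w_{n-k}(\xi_k,\lambda_{\theta_k}),\qquad g_k=e^{-\rho\theta_k}(\xi_k^+-p_k-\delta\xi_k^-),
\]
both being $0$ from abandonment onwards. These variables are bounded, since no injection exceeds $c/(\rho\delta)$. By \eqref{EQ:P} and \eqref{EQ:S}, $\E[V_k]=\E[g_k]+\E[V_{k+1}]$. As $V_n=0$, the reward $\sum_{k<n}\E[g_k]$ equals $V_0=w_n(x,y)$.
\end{proof}

\subsection{Analytical properties of the limit}

The next result collects what we need to know about $w$. The Lipschitz estimate in $y$ is obtained by following the intensity down its pre-claim path, as in \cite[Proposition~3.5]{ACL}.

\begin{Proposition}[Properties of $w$]\label{PROP:w}
The function $w$ belongs to $\Cc$ and is locally Lipschitz on $\R\times(b,\infty)$. Moreover $w\ge x^+$, $w(0,y)>0$, the function $w(x,y)-x$ is non-decreasing in $x\ge0$, and
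\begin{align}
w(x,y)&=\big(w(0,y)+\delta x\big)^+ &&\text{for }x\le0,\label{EQ:neg}\\
w(x,y)&\ge P_hw(x,y) &&\text{for }x\ge0,\ 0\le h\le1.\label{EQ:exc}
\end{align}
\end{Proposition}

\begin{proof}
The monotonicity properties, \eqref{EQ:C} and \eqref{EQ:neg} pass to the limit, and $w\ge w_1=x^+$. Monotone convergence in $w_{n+1}\ge P_hw_n$ gives \eqref{EQ:exc}. In particular, $w(0,y)\ge q_1c>0$.

Let $x\ge0$, $y>b$ and $h\in[0,1]$. By \eqref{EQ:exc}, $w(x,y)\ge q_hw(x,\tl_h)$. Since $1-q_h\le(\rho+y)h$ and $y-\tl_h=(e^{ah}-1)(\tl_h-b)\ge ah(\tl_h-b)$, we get
\[
0\le w(x,\tl_h)-w(x,y)\le\Big(x+\frac c\rho\Big)\frac{\rho+y}{a(\tl_h-b)}\,(y-\tl_h).
\]
Here $\tl_h$ is an arbitrary point of $[b+(y-b)e^{-a},y]$. Together with \eqref{EQ:C} and \eqref{EQ:neg}, this proves the local Lipschitz property. Finally, $w(x,\cdot)$ is non-increasing, and it is lower semicontinuous as a supremum of continuous functions. It is therefore continuous at $b$, and \eqref{EQ:C} gives joint continuity there.
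\end{proof}

\subsection{Hamilton--Jacobi--Bellman equation}

Let $\Dc=\R\times(b,\infty)$, and let $\Uc$ be the set of locally Lipschitz functions $u$ on $\Dc$ such that $u-x^+$ is bounded. Keeping the argument of the jump term separate, we write
\[
\Lc[\varphi,u]=-(\rho+y)\varphi+c\,\partial_x\varphi+a(b-y)\partial_y\varphi+y\,Qu,\qquad \Lc\varphi=\Lc[\varphi,\varphi],
\]
\[
\Hc[\varphi,u]=
\begin{cases}
\min\big(\partial_x\varphi-1,\ \delta-\partial_x\varphi,\ -\Lc[\varphi,u]\big), & x\ge0,\\[2pt]
\min\big(\varphi,\ \delta-\partial_x\varphi\big), & x<0.
\end{cases}
\]
Note that $\Hc[\varphi,u]$ is non-increasing in $u$. The HJB variational inequality is
\begin{equation}\label{EQ:HJB}
\Hc[u,u]=0\quad\text{on }\Dc .
\end{equation}
We say that $\varphi$ \emph{touches $u$ from below} at $\zeta\in\Dc$ if $\varphi$ is $C^1$ near $\zeta$, $\varphi(\zeta)=u(\zeta)$, and $\varphi\le u$ near $\zeta$. Touching from above is defined symmetrically.

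\begin{Definition}[Viscosity solutions]\label{DEF:visc}
A function $u\in\Uc$ is a supersolution of \eqref{EQ:HJB} if $\Hc[\varphi,u](\zeta)\ge0$ whenever $\varphi$ touches $u$ from below at $\zeta\in\Dc$. It is a subsolution if $\Hc[\varphi,u](\zeta)\le0$ whenever $\varphi$ touches $u$ from above at $\zeta\in\Dc$. It is a solution if it is both.
\end{Definition}

\begin{Remark}[Reading of the equation in \cite{ACL}]
There, the two lines of $\Hc$ are merged by means of indicator functions. An entry whose indicator vanishes has to be omitted, since counting it as $0$ would make the subsolution property empty.

Also, \cite{ACL} tests $\Hc[\varphi,\varphi]$. The inequality between $\varphi$ and $u$ must then be global, since otherwise $Q\varphi(\zeta)$ is arbitrary. So understood, that definition is equivalent to Definition~\ref{DEF:visc}. One direction is the monotonicity of $\Hc$ in its second argument. For the other, $Q\varphi(x,y)$ only involves the line $\R\times\{y+\eta\}$. A cut-off glues a local test function at $(x,y)$ to a smooth minorant, or majorant, of $u$ that is arbitrarily close to $u$ on this line.
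\end{Remark}

We use two textbook facts \cite[Sections~5.8 and~10.1]{Ev}. A locally Lipschitz function is differentiable almost everywhere, with its weak gradient as gradient. At each point of differentiability, it is touched from below and from above by $C^1$ functions. Consequently, supersolutions satisfy $\Hc[u,u]\ge0$ almost everywhere, and subsolutions satisfy $\Hc[u,u]\le0$ almost everywhere.

\subsection{Viscosity characterisation of the value function}

We begin by differentiating the inequalities of Proposition~\ref{PROP:w}.

\begin{Lemma}[Supersolution property]\label{LEM:super}
The function $w$ is a supersolution of \eqref{EQ:HJB}.
\end{Lemma}

\begin{proof}
By Proposition~\ref{PROP:w}, $w\in\Uc$. Let $\varphi$ touch $w$ from below at $(x,y)$. At that point, \eqref{EQ:C} gives $\varphi\ge0$ and $\partial_x\varphi\le\delta$. Suppose now that $x\ge0$. For small $t>0$,
\[
\varphi(x,y)-\varphi(x-t,y)\ge w(x,y)-w(x-t,y)\ge t,
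\]
where for $x=0$ we use \eqref{EQ:neg} and $w(0,y)>0$. Hence $\partial_x\varphi(x,y)\ge1$. For small $h\ge0$, \eqref{EQ:exc} gives
\[
\varphi(x,y)\ge q_h\,\varphi(x+ch,\tl_h)+\int_0^hq_s\tl_s\,Qw(x+cs,\tl_s)\,ds,
\]
with equality at $h=0$. Differentiating at $h=0$ yields $\Lc[\varphi,w](x,y)\le0$.
\end{proof}

To compare a supersolution with the reward of an arbitrary strategy, we smooth it. Fix a smooth probability density $\kappa$ with compact support in $(0,1)^2$. For $f$ locally integrable on $\Dc$, set
\[
f^\eps(x,y)=\iint f(x+\eps s,y+\eps t)\,\kappa(s,t)\,ds\,dt,\qquad (x,y)\in\R\times[b,\infty).
\]
The function $f^\eps$ is smooth up to $y=b$, and for $x\ge0$ it only involves points of positive surplus.

\begin{Lemma}[Smoothing]\label{LEM:smooth}
Let $u\in\Uc$ be a supersolution. Then $u^\eps\ge0$ and $\partial_xu^\eps\le\delta$ on $\R\times[b,\infty)$, and
\[
\partial_xu^\eps\ge1,\qquad \Lc u^\eps\le\eps\,\big(u+a(\partial_yu)^+\big)^\eps\qquad\text{on }[0,\infty)\times[b,\infty).
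\]
\end{Lemma}

\begin{proof}
Almost everywhere, we have $\partial_xu\le\delta$, $u\ge0$ on $\{x<0\}$, and $\partial_xu\ge1$ on $\{x>0\}$. Thus $u\ge0$ on $\Dc$, and the first three inequalities follow by averaging. Fix $x\ge0$ and $y\ge b$. For almost every $(s,t)\in(0,1)^2$, with all functions evaluated at $(x+\eps s,y+\eps t)$,
\begin{align*}
-(\rho+y)u+c\,\partial_xu+a(b-y)\partial_yu+y\,Qu&=\Lc u+\eps t\,(u+a\,\partial_yu-Qu)\\
&\le\eps\big(u+a(\partial_yu)^+\big),
\end{align*}
because $\Lc u\le0$ and $Qu\ge0$. Smoothing commutes with $\partial_x$, $\partial_y$ and $Q$, so the left-hand side averages to $\Lc u^\eps(x,y)$.
\end{proof}

\begin{Lemma}[Verification]\label{LEM:verif}
Every supersolution $u\in\Uc$ satisfies $u\ge v$ on $\Dc$. Moreover, $v=w$ on $\R\times[b,\infty)$.
\end{Lemma}

\begin{proof}
Fix $(x,y)\in\R\times[b,\infty)$ and $\alpha\in\Ac(x,y)$ with $J_\alpha(x,y)>-\infty$. For $n>y$, let
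\[
T_n=T\wedge n\wedge\inf\{t\ge0: X_{t+}\vee\lambda_t>n\}.
\]
For $0<s\le T_n$, the point $(X_{s-},\lambda_{s-})$ lies in $\Gamma_n=[0,n]\times[\tl_n,n]$.

Put $\psi=u^\eps$ and apply the chain rule for paths of finite variation to $e^{-\rho t}\psi(X_{t+},\lambda_t)$, starting from $\psi(x,y)$ at time $0-$. Split each jump into the claim, then the dividend, then the injection. By admissibility, a non-zero dividend moves the surplus within $[0,\infty)$, so it lowers $\psi$ by at least $\Delta Z_s$. The injection raises $\psi$ by at most $\delta\Delta K_s$. The continuous parts of $Z$ and $K$ obey the same bounds, since $X_{s-}\ge0$. Therefore
\[
G_{T_n}+e^{-\rho T_n}\psi(X_{T_n+},\lambda_{T_n})\le\psi(x,y)+\int_0^{T_n}e^{-\rho s}\Lc\psi(X_{s-},\lambda_{s-})\,ds+M_{T_n},
\]
where
\[
M_t=\int_{(0,t]\times(0,\infty)}e^{-\rho s}\big[\psi(X_{s-}-z,\lambda_{s-}+\eta)-\psi(X_{s-},\lambda_{s-})\big]\big(\mu(ds,dz)-\lambda_{s-}\,ds\,F(dz)\big).
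\]
Up to $T_n$, the predictable integrand and the intensity are bounded, so $\E[M_{T_n}]=0$. Lemma~\ref{LEM:smooth} now gives
\[
\E[G_{T_n}]\le u^\eps(x,y)+\frac\eps\rho\,\sup_{\Gamma_n}\big(u+a(\partial_yu)^+\big)^\eps .
\]
If $y>b$, then $\Gamma_n$ is a compact subset of $\Dc$ and the supremum stays bounded as $\eps\to0$. Hence $\E[G_{T_n}]\le u(x,y)$. The intervals $[0,T_n]$ increase to $[0,T]\cap[0,\infty)$, so monotone convergence, applied separately to dividends and injections, yields $J_\alpha(x,y)\le u(x,y)$.

For $u=w$, the argument also applies at $y=b$, because $(\partial_yw)^+=0$ and $w$ is continuous up to $y=b$. Thus $v\le w$ everywhere, and Proposition~\ref{PROP:attain} gives equality.
\end{proof}

Lemma~\ref{LEM:verif} does not require $u$ to be monotone in $y$. This allows us to apply it to local modifications of $v$.

\begin{Lemma}[Subsolution property]\label{LEM:sub}
The function $v$ is a subsolution of \eqref{EQ:HJB}.
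\end{Lemma}

\begin{proof}
Suppose that $\varphi$ touches $v$ from above at $\zeta_0=(x_0,y_0)$ and that $\Hc[\varphi,v](\zeta_0)>0$. Adding $|\zeta-\zeta_0|^2$ to $\varphi$, we may assume that $\varphi\ge v+|\zeta-\zeta_0|^2$ near $\zeta_0$. The entries of $\Hc[\varphi,v]$ are continuous. All those that occur near $\zeta_0$ are positive at $\zeta_0$; when $x_0=0$, this includes $\varphi(\zeta_0)=w(0,y_0)>0$. Hence there are a small closed ball $B\subset\Dc$, with centre $\zeta_0$ and radius $r$, and a number $\beta\in(0,r^2)$ such that $\Hc[\varphi-\beta,v]>0$ on $B$. Define
\[
u=\min(v,\varphi-\beta)\ \text{ on }B,\qquad u=v\ \text{ outside }B.
\]
Since $u=v$ near $\partial B$, we have $u\in\Uc$.

Let $\psi$ touch $u$ from below at $\zeta$. If $u(\zeta)=v(\zeta)$, then $\psi$ touches the supersolution $v$ from below. Otherwise $\zeta$ is interior to $B$ and $\psi$ touches $\varphi-\beta$ from below, so these two functions have the same value and gradient at $\zeta$. In both cases $\Hc[\psi,v](\zeta)\ge0$, and $u\le v$ gives $\Hc[\psi,u](\zeta)\ge0$. Thus $u$ is a supersolution with $u(\zeta_0)=v(\zeta_0)-\beta$, contradicting Lemma~\ref{LEM:verif}.
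\end{proof}

These lemmas give both theorems of \cite[Section~3.6]{ACL}.

\begin{Theorem}[Characterisation of the value function]\label{THM:main}
The value function $v$ is continuous on $\R\times[b,\infty)$, locally Lipschitz on $\Dc$ and non-increasing in $y$, and it satisfies $x^+\le v\le x^++c/\rho$. It is a viscosity solution of \eqref{EQ:HJB}. Every supersolution $u\in\Uc$ satisfies $u\ge v$ on $\Dc$. If $u$ is defined on $\R\times[b,\infty)$ and is non-increasing in $y$, this inequality also holds at $y=b$.
\end{Theorem}

\begin{proof}
Combine Proposition~\ref{PROP:w} with Lemmas~\ref{LEM:super}, \ref{LEM:verif} and~\ref{LEM:sub}. For the last assertion, let $y\downarrow b$ in $u(x,b)\ge u(x,y)\ge v(x,y)$.
\end{proof}

\begin{Remark}[By-products]
Since $v=w$, identity \eqref{EQ:neg} recovers the injection threshold $-v(0,y)/\delta$ of \cite[Proposition~3.7]{ACL}. Moreover, the explicit strategies of Proposition~\ref{PROP:attain} form a maximising sequence.
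\end{Remark}

\subsection{Uniqueness}

We finally prove the uniqueness announced in \cite{ACL}, in the class $\Uc$. After a small perturbation, the smooth function $v^\eps$ serves directly as a test function.

\begin{Theorem}[Uniqueness]\label{THM:unique}
Every subsolution $u\in\Uc$ satisfies $u\le v$ on $\Dc$. Consequently, $v$ is the only viscosity solution of \eqref{EQ:HJB} in $\Uc$.
\end{Theorem}

\begin{proof}
Choose $C>0$ with $u\le x^++C$.

\smallskip\noindent i) \textbf{Large deficits.} For almost every $y$, we have $\partial_xu(x,y)\ge\delta$ at almost every $x<0$ where $u(x,y)>0$. For such $y$, if $u(x,y)>0$ at some $x<0$, then $u(\cdot,y)$ stays positive on $[x,0]$ and $C\ge u(0,y)>\delta|x|$. By continuity, $u\le0$ on $\{x\le-C/\delta\}$.

\smallskip\noindent ii) \textbf{A smooth strict supersolution.} Fix $m\in(1,\delta)$. Let $g(x)=me^x$ for $x<0$ and $g(x)=m(1+x)$ for $x\ge0$, and put
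\[
\ell(y)=\log\frac{y^2}{b(y-b)},\qquad \chi(x,y)=g(x)+\ell(y)+\frac{cm+c+a+2\eta}{\rho}.
\]
The function $\ell$ is positive and tends to $+\infty$ at both ends of $(b,\infty)$. It satisfies $a(b-y)\ell'(y)\le a$ and $y(\ell(y+\eta)-\ell(y))\le2\eta$. Since $g$ is increasing, for $x\ge0$ we obtain
\[
\Lc\chi\le-\rho\chi+cm+a+2\eta<-\rho\,(x+1+c/\rho).
\]
Let $0<\gamma<\min(1,1/\rho)$ and $\eps=\rho\gamma$. As $v$ is non-increasing in $y$, Lemma~\ref{LEM:smooth} gives $\Lc v^\eps\le\gamma\rho\,(x+1+c/\rho)$ for $x\ge0$. The $C^1$ function $\psi=(1-\gamma)v^\eps+\gamma\chi$ therefore satisfies
\begin{equation}\label{EQ:strict}
\psi>0,\quad\partial_x\psi<\delta\quad\text{on }\Dc,\qquad\qquad \partial_x\psi>1,\quad\Lc\psi<0\quad\text{on }\Dc\cap\{x\ge0\}.
\end{equation}

\smallskip\noindent iii) \textbf{Comparison.} From $v^\eps\ge x^+$ and $g\ge mx^+$ we get $u-\psi\le C-\gamma(m-1)x^+-\gamma\ell(y)$. Together with i), this shows that $\{u\ge\psi\}$ is a compact subset of $\Dc$. If it were non-empty, $u-\psi$ would attain a global maximum $d\ge0$ at some $\zeta\in\Dc$. Then $\varphi=\psi+d$ would touch $u$ from above at $\zeta$, with $\varphi\ge u$ on $\Dc$ and $\Lc\varphi=\Lc\psi-\rho d$. By \eqref{EQ:strict},
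\[
\Hc[\varphi,u](\zeta)\ge\Hc[\varphi,\varphi](\zeta)>0,
\]
which is impossible for a subsolution. Hence $u<\psi$ on $\Dc$, and letting $\gamma\to0$ gives $u\le v$. If $u$ is a solution, Theorem~\ref{THM:main} supplies the reverse inequality.
\end{proof}

\end{document}
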